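# Auditing Target Blindness: The Exact Cost of Certified Risk Floors in LLM-Mediated Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

The NL-PAC framework certifies a minimax risk floor for every learner and sample size, provided that the supervision channel is target-blind. Its audit does not check this condition. We determine the cost of removing it, for an auditor who may call the channel under either of two readings. With $C$ labels, certifying a fraction $\rho$ of the readings' disagreement as a floor for $m$-sample learners takes

$$(1+o(1))\,\kappa_C\,\frac{\log(1/\delta)}{\Phi^{-1}(1-\rho)^2}\;m\log m$$

calls in expectation. Here $\delta$ bounds the probability of a false certificate, blind channels must be certified almost surely, and $\kappa_C=\mathbb E(\chi^2_{C-1}-(C-1))_+$. The lower bound holds for all adaptive audits, and an explicit sequential audit attains it. The cost rises to $\Theta(m\log^2m)$ when calls are scheduled in advance, and to $\Theta(m^{7/4})$ when all inputs receive the same decoding depth. Exposed probabilities reduce it to $\Theta(m)$.

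## 1 Introduction

A task written in natural language can have several readings, and the labels supplied for it need not show which one is in force. Anahtarci (2026) calls such supervision *target-blind*. If two readings disagree on mass $D$, blindness forces worst-case risk $D/2$ at every sample size, and $D$ can be estimated from unlabeled inputs.

That paper obtains blindness from the design of the channel and leaves it outside the audit (its Section 4.2). A deployed pipeline, however, may depend on the operative reading through a system prompt, retrieved context or fine-tuning. We ask how far the certificate can be strengthened when blindness must be established from calls to the channel.

The difficulty is that a leak has no known scale. A bias of size $\theta$ on a fraction $1/(m\theta^2)$ of the inputs is about equally useful to an $m$-sample learner for every $\theta$ between $m^{-1/2}$ and $1$. Finding a strong, rare leak requires many inputs. Finding a weak, common one requires many calls per input. We show that the auditor must pay for each scale, and we compute the price.

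**Contributions.**

1. **Lower bound.** Every adaptive audit needs $\Omega(m\log m)$ calls, with an explicit constant (Theorem 3.1). The proof rests on a sharp potential inequality for Brownian motion (Lemma 3.3).
2. **Optimal certificate.** A sequential audit attains this constant for every finite label space, uniformly over blind channels (Theorem 4.3, Corollary 4.4). For two labels $\kappa_2=\sqrt{2/(\pi e)}$, and for three $\kappa_3=2/e$.
3. **Other designs.** We determine the order of the cost under exposed probabilities, prespecified schedules and fixed depth (Theorem 5.1). Fixed depth is the design used for sampled decoding in NL-PAC, and here it is polynomially worse than the optimum.

**Adjacent literatures.** The underlying problem is to test whether two collections of distributions are equal (Levi, Ron and Rubinfeld, 2013). Under average total variation distance, the optimal query complexity has no logarithmic factor (Diakonikolas and Kane, 2016). A risk floor depends instead on average squared Hellinger distance.

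For averages of that kind, Levin's work-investment strategy gives near-linear cost with polylogarithmic overhead (Goldreich, 2014; Berman, Raskhodnikova and Yaroslavtsev, 2014). Such overheads appear in the conditional-sampling testers of Blanca et al. (2023) and Adar, Fischer and Levi (2024). They also appear in the search for a biased coin of unknown bias and frequency (Jamieson, Haas and Recht, 2016). We know of no earlier superlinear lower bound for our testing problem. Remark 4.5 shows that exactly one logarithm is needed and gives its coefficient.

Adaptive lower bounds for related estimation problems appear in Lee and Valiant (2021) and in the preprints arXiv:2612.41514 and arXiv:2612.50848. The last also uses signed drifts of several magnitudes.

**Relation to classical theory.** Our stopping rule uses the Bernoulli-factory mechanism of Nacu and Peres (2005), in the reverse-martingale form of Łatuszyński et al. (2011). Its statistic modifies that of Chan et al. (2014). The lower bound uses mixture likelihood ratios (Robbins, 1970), the critical square-root boundary of Breiman (1967) and Shepp (1967), and a self-similar potential of the kind used by Davis (1976). The decoys in the fixed-depth bound follow Diakonikolas and Kane (2016). The new ingredients are a potential and a reverse supermartingale whose costs agree.

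**Scope of the guarantee.** The results concern a fixed pair of readings, and the auditor can choose which is operative in each call. Asymptotics are as $m\to\infty$, with the label space and error levels fixed.

**Roadmap.** Section 2 defines audits. Sections 3 and 4 give the matching bounds, Section 5 treats other designs, and Section 6 discusses limitations. Deferred proofs are in Appendix A.

## 2 Setup and Leak Geometry

### 2.1 Channels and audits

Inputs have law $P$ and labels lie in $\{1,\dots,C\}$, with $k:=C-1\ge1$. Two readings $f_1,f_2$ disagree on mass $D>0$. A *channel* is a pair of label kernels $Q_1(\cdot\mid x),Q_2(\cdot\mid x)$. It is *blind* if they agree for $P$-almost every $x$. Let $P_j$ be the law of one labeled example under reading $j$, and put

$$R_m:=\inf_{\hat h}\max_{j\in\{1,2\}}\ \mathbb E_{S\sim P_j^{\otimes m}}\,P\bigl(\hat h(S)(X)\ne f_j(X)\bigr).$$

The two-point bound (Anahtarci, 2026, Theorem 3.2) states that

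$$R_m\ge\tfrac D2\bigl(1-\mathrm{TV}(P_1^{\otimes m},P_2^{\otimes m})\bigr).\tag{1}$$

Conversely, a test between $P_1^{\otimes m}$ and $P_2^{\otimes m}$ with both error probabilities at most $p$ gives $R_m\le pD$: the learner returns the selected reading.

Fix $\rho\in(0,\frac12)$, $\delta\in(0,1)$ and $\gamma\in[0,1-\delta)$.

**Definition 2.1 (Audit).** An audit draws inputs from $P$ free of charge. A *call* $(x,j)$ returns a fresh label from $Q_j(\cdot\mid x)$. Calls may be randomized and adaptive, and may revisit earlier inputs. The audit may stop and certify, stop without certifying, or run forever.

- It is *valid* if it certifies with probability at most $\delta$ on every channel with $R_m<\rho D$.
- It is *complete* if it certifies with probability at least $1-\gamma$ on every blind channel.

Its *cost* is the supremum, over blind channels, of its expected number of calls. We write $\mathrm{Cost}_m$ for the infimum cost of a valid, complete audit.

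Lower bounds assume that $P$ is nonatomic. Upper bounds hold for every $P$. Implicit constants may depend on $C,\rho,\gamma,\delta$ and on other parameters held fixed. With $\Phi$ the standard normal distribution function, write

$$z_\rho:=\Phi^{-1}(1-\rho),\qquad \kappa_C:=\mathbb E(\chi_k^2-k)_+=\frac{2\,(k/(2e))^{k/2}}{\Gamma(k/2)},$$

$$d(\gamma,\delta):=(1-\gamma)\log\frac{1-\gamma}{\delta}+\gamma\log\frac{\gamma}{1-\delta}.$$

### 2.2 Leak moments

**Definition 2.2 (Leak moments).** With the convention $0/0=0$, set

$$\nu_y(x):=\frac{Q_1(y\mid x)+Q_2(y\mid x)}2,\qquad \mu_y(x):=\frac{Q_1(y\mid x)-Q_2(y\mid x)}{Q_1(y\mid x)+Q_2(y\mid x)}.$$

For $p\in\{2,4\}$, let $\Lambda_p(x):=\sum_y\nu_y(x)\mu_y(x)^p$ and $\Lambda_p:=\mathbb E\Lambda_p(X)$.

**Lemma 2.3 (Small leaks preserve the floor).**

(a) The squared Hellinger distance $H^2:=1-\int\sqrt{dP_1\,dP_2}$ lies in $[\Lambda_2/2,\Lambda_2]$, and $R_m\ge\frac D2(1-\sqrt{2m\Lambda_2})$.

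(b) Along any sequence of channels with $\limsup m\Lambda_2\le s^2$ and $m\Lambda_4\to0$, where $s>0$, we have $\liminf R_m\ge D\,\Phi(-s)$.

*Proof.* Under $M:=(P_1+P_2)/2$, the variable $\mu:=\mu_Y(X)$ has mean zero, second moment $\Lambda_2$ and fourth moment $\Lambda_4$. The densities of $P_1,P_2$ with respect to $M$ are $1\pm\mu$.

For (a), $H^2=1-\mathbb E_M\sqrt{1-\mu^2}$ gives the bracket. Then apply (1) with $\mathrm{TV}^2\le1-(1-H^2)^{2m}\le2mH^2$.

For (b), pass to a subsequence with $m\Lambda_2\to u^2$, where $0\le u\le s$. Let $\mu^{(1)},\dots,\mu^{(m)}$ be independent copies of $\mu$. Their sum converges in law to $uZ$, with $Z$ standard normal, by Lyapunov's theorem (trivially if $u=0$). The sum of their squares tends to $u^2$ in probability, and $m\mathbb E|\mu|^3\le m\sqrt{\Lambda_2\Lambda_4}\to0$. Hence the products $\prod_i(1\pm\mu^{(i)})$ converge jointly in law to $e^{\pm uZ-u^2/2}$. The expectation of their minimum is $1-\mathrm{TV}$. Fatou's lemma gives

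$$\liminf\,(1-\mathrm{TV})\ge\mathbb Ee^{-u|Z|-u^2/2}=2\Phi(-u),$$

and (1) finishes the proof. ∎

## 3 A Lower Bound for Adaptive Audits

**Theorem 3.1 (Cost of establishing blindness).**

$$\liminf_{m\to\infty}\frac{\mathrm{Cost}_m}{m\log m}\ \ge\ \frac{\kappa_C\,d(\gamma,\delta)}{z_\rho^2}.$$

### 3.1 Leaks at every scale

Let $c_j:=2^{(j-1)/2}$. For $\vartheta\in\mathbb R^k$, define a label law $p^\vartheta$ as follows. Toss coins $j=1,\dots,k$ in order, where coin $j$ shows heads with probability $(1+\tanh(c_j\vartheta_j))/2$. Stop at the first head and return its index. If there is no head, return $C$.

Fix $s>z_\rho$ and put

$$\ell:=\log m,\qquad\theta_0:=\ell^2/\sqrt m,\qquad\theta_1:=\ell^{-4},\qquad\alpha_\theta:=s^2/(m\theta^2).$$

Partition the input space into finitely many cells of mass at most $1/m$. The prior $\Pi_\theta$ gives each cell an independent *drift* $\vartheta$. The drift is zero with probability $1-\alpha_\theta$, and otherwise uniform on the sphere of radius $\theta$. On that cell, $Q_1=p^\vartheta$ and $Q_2=p^{-\vartheta}$. The *null channel* has all drifts zero and is blind.

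**Lemma 3.2 (Every scale breaks the floor).** Uniformly in $\theta\in[\theta_0,\theta_1]$, with probability $1-o(1)$ a channel drawn from $\Pi_\theta$ has $m\Lambda_2=s^2+o(1)$ and $R_m<\rho D$.

*Proof.* Let $e_y\in\mathbb R^k$ have $j$th coordinate $-c_j$, $c_j$ or $0$ according as $j<y$, $j=y$ or $j>y$. Then

$$p^\vartheta(y)=p^0(y)\bigl(1+\langle\vartheta,e_y\rangle+O(|\vartheta|^2)\bigr).$$

Under $p^0$, the coordinates of $e_Y$ are martingale differences of variance $2^{-(j-1)}c_j^2=1$. So $e_Y$ has mean zero and identity covariance.

The mass of the cells with nonzero drift has mean $\alpha_\theta\ge s^2\ell^8/m$ and variance at most $\alpha_\theta/m$. It is therefore $(1+o(1))\alpha_\theta$ with probability $1-o(1)$. On this event the expansion gives $m\Lambda_2=s^2+o(1)$.

On the same event, $\sum_{i\le m}\langle\vartheta(X_i),e_{Y_i}\rangle$ has mean $\pm s^2+o(1)$ and variance $s^2+o(1)$ under the two readings. Its summands are $O(\theta_1)$. By the Berry–Esseen theorem, its sign identifies the reading with error probabilities $\Phi(-s)+o(1)<\rho$. ∎

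### 3.2 Evidence gained per call

Suppose a Brownian motion in $\mathbb R^k$ is at $w$ at time $t$. The likelihood ratio of a uniformly directed drift of length $\theta$ against zero drift is

$$L_\theta(w,t):=\mathbb E_{|\vartheta|=\theta}\;e^{\langle\vartheta,w\rangle-\theta^2t/2}.$$

**Lemma 3.3 (Potential inequality).** There is a function $G\ge0$ on $\mathbb R^k\times(0,\infty)$, vanishing where $|w|^2\le kt$, with two properties.

(a) For standard Brownian motion $W$ and every $\Delta>0$,

$$\mathbb E\,G(w+W_\Delta,t+\Delta)\le G(w,t)+\int_0^\Delta\mathbb P\bigl(|w+W_u|^2>k(t+u)\bigr)\,du.$$

(b) For all large $K$ and all $(w,t)$,

$$\int_0^\infty L_\theta(w,t)\,\mathbf 1\{L_\theta(w,t)>K\}\,\frac{d\theta}{\theta^3}\le\frac{1+\epsilon_K}{2\kappa_C}\,G(w,t),$$

where $\epsilon_K\to0$ as $K\to\infty$.

*Proof.* Put $h(z):=z^2-k$, $\omega(z):=z^{k-1}e^{-z^2/2}$, $\Omega:=\int_0^\infty\omega$ and $A:=(k/e)^{k/2}$. Since $(z^ke^{-z^2/2})'=-h\omega$, the maximum of $z^ke^{-z^2/2}$ is $A$, attained at $\sqrt k$. The same identity gives $\kappa_C=A/\Omega$.

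Define $v(z):=0$ for $z\le\sqrt k$. For $z>\sqrt k$, define

$$v(z):=h(z)F(z),\qquad F(z):=2\int_{\sqrt k}^z\frac{A-u^ke^{-u^2/2}}{h(u)^2\,\omega(u)}\,du.$$

The numerator is nonnegative and has a double zero at $\sqrt k$. Hence $v\ge0$, $v(\sqrt k)=v'(\sqrt k)=0$, and $v'$ is locally Lipschitz. Set $G(w,t):=t\,v(z)$ with $z=|w|/\sqrt t$.

(a) We have

$$(\partial_t+\tfrac12\nabla_w^2)G=v+\frac{(\omega v')'}{2\omega}.$$

The operator on the right annihilates $h$. It therefore sends $hF$ to $(h^2\omega F')'/(2h\omega)=1$. So the left side equals $\mathbf 1\{z>\sqrt k\}$ off the boundary $z=\sqrt k$, where Brownian motion spends zero time. Itô's formula applies because $G$ has locally Lipschitz first derivatives. Localization and Fatou's lemma give (a).

(b) Take $K\ge e$. Since $L_\theta\le e^{\theta|w|-\theta^2t/2}\le e^{z^2/2}$, the condition $L_\theta>K$ forces $z^2>2\log K$ and $\theta\sqrt t>1/z$. Pass from polar to Cartesian coordinates and substitute $y=\vartheta\sqrt t$. The integral is then at most

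$$t\,\Omega\,e^{z^2/2}\;\mathbb E\bigl[|Y|^{-k-2};\,|Y|>1/z\bigr],\qquad Y\sim N(w/\sqrt t,\,I_k).$$

As $z\to\infty$, the event $|Y-w/\sqrt t|\le\sqrt z$ contributes $(1+o(1))z^{-k-2}$ to the expectation. Its complement contributes $O(z^{k+2}e^{-z/4})$. By l'Hôpital's rule, $v(z)\sim2Az^{-k-2}e^{z^2/2}$. The ratio of our bound to $G$ therefore tends to $\Omega/(2A)=1/(2\kappa_C)$. Only $z^2>2\log K$ matters, so (b) follows. ∎

*Proof sketch of Theorem 3.1; full proof in Appendix A.1.* A call can be simulated from about one unit of time of a Brownian motion with the cell's drift. By Lemma 3.2, the audit must collect Kullback–Leibler divergence $d(\gamma,\delta)-o(1)$ against every $\Pi_\theta$. Integrated against $d\theta/\theta$, this requirement is about $\frac12d(\gamma,\delta)\log m$. By Lemma 3.3, one call supplies at most about $s^2/(2\kappa_Cm)$ of it. ∎

## 4 An Optimal Sequential Certificate

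### 4.1 Prescribing survival probabilities

**Lemma 4.1 (Thinning; after Nacu and Peres, 2005).** Let $\mathcal H_t$ be the histogram of the first $t$ terms of an i.i.d. sequence on a finite alphabet. Let $\sigma_t\in[0,1]$ be a function of $\mathcal H_t$, with $\sigma_0=1$ and $\mathbb E[\sigma_{t-1}\mid\mathcal H_t]\ge\sigma_t$. After observation $t$, continue with probability $\sigma_t/\mathbb E[\sigma_{t-1}\mid\mathcal H_t]$. This rule does not depend on the unknown law, and the number $T$ of observations satisfies $\mathbb P(T>t)=\mathbb E\sigma_t$.

*Proof.* Given $\mathcal H_t$, the histogram $\mathcal H_{t-1}$ is obtained by deleting a uniformly chosen observation, whatever the law. Suppose inductively that $\mathbb P(T>t-1\mid\mathcal H_{t-1})=\sigma_{t-1}$. Observation $t$ is independent of the past, so $\mathbb P(T>t-1\mid\mathcal H_t)=\mathbb E[\sigma_{t-1}\mid\mathcal H_t]$. Multiplying by the continuation probability gives $\mathbb P(T>t\mid\mathcal H_t)=\sigma_t$. ∎

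A *signed call* at $x$ draws a fair sign $J$, calls reading 1 if $J=+1$ and reading 2 otherwise, and records $(J,Y)$. Thus $\mathbb P(Y=y)=\nu_y(x)$ and $\mathbb E[J\mid Y=y]=\mu_y(x)$.

After $t\ge2$ signed calls, let $n_y$ count those with label $y$, and let $S_y$ be the sum of their signs. Define

$$Z_t:=\sum_y\psi(n_y,S_y)-\psi\Bigl(t,\sum_yS_y\Bigr),\qquad \psi(n,S):=\begin{cases}\dfrac{S^2-n}{n-1},&n\ge2,\\[4pt] n,&n\le1.\end{cases}$$

We use two kinds of run.

- A *main run* with slack $\eta>0$ applies Lemma 4.1 to the signed calls. It uses $\sigma_0=\sigma_1=1$ and $\sigma_t=\frac12(Z_t/t-\eta)_+$ for $t\ge2$.
- A *screening run* makes one signed call and notes its label. It applies Lemma 4.1 to the signs $J'_1,J'_2,\dots$ of the later calls that return this label. It uses $\sigma_t=1$ for $t\le3$ and $\sigma_t=(\mathbb E[J'_1J'_2J'_3J'_4\mid\mathcal H_t])_+$ for $t\ge4$.

**Proposition 4.2 (Survival and cost of a run).** Both runs are well defined.

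(a) At input $x$, a main run continues forever with probability at least $(\Lambda_2(x)-\eta)/2$. A screening run does so with probability at least $\Lambda_4(x)$.

(b) Suppose $Q_1(\cdot\mid x)=Q_2(\cdot\mid x)$. A screening run makes $O(1)$ calls in expectation. The length $T$ of a main run satisfies

$$\mathbb P(T>t)\le\frac{C+1}t,\qquad\mathbb ET\le\Bigl(\frac{\kappa_C}2+o(1)\Bigr)\log\frac1\eta\quad(\eta\to0).$$

All bounds are uniform in the common label law.

*Proof sketch; full proof in Appendix A.2.* The sequence $Z_t/t$ is a reverse supermartingale whose mean decreases to $\Lambda_2(x)$. At a blind input, $Z_t$ is close to a centered chi-square variable with at most $k$ degrees of freedom, except on boundedly many scales of $t$. So $\mathbb P(T>t)$ is at most about $\kappa_C/(2t)$ up to $t=1/\eta$. ∎

### 4.2 The certificate

> **Algorithm 1 (Sequential floor certificate).**
> **Input:** $m$, $\delta$, and $s\in(0,z_\rho)$.
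>
> 1. **Main runs.** Perform $N=\lceil2m\log(1/\delta)/s^2\rceil$ main runs on independent inputs, with $\eta=1/(m\log m)$.
> 2. **Screening.** Perform $N'=\lceil m\sqrt{\log m}\rceil$ screening runs on further independent inputs.
> 3. **Certificate.** When every run has ended, certify $R_m\ge\rho D$.

**Theorem 4.3 (Certificate without assumed blindness).** For large $m$, Algorithm 1 is valid and certifies every blind channel almost surely. Its cost is at most

$$(1+o(1))\,\kappa_C\,s^{-2}\log(1/\delta)\;m\log m.$$

If $\gamma>0$, a bound of this form can be imposed as a deterministic cap on the number of calls.

*Proof.* Completeness and cost follow from Proposition 4.2(b). By part (a), the probability of certifying is at most both $e^{-N(\Lambda_2-\eta)/2}$ and $e^{-N'\Lambda_4}$. If it exceeds $\delta$, then

$$m\Lambda_2\le s^2+\frac1{\log m},\qquad m\Lambda_4\le\frac{\log(1/\delta)}{\sqrt{\log m}}.$$

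Since $\Phi(-s)>\rho$, Lemma 2.3(b) shows that all such channels have $R_m\ge\rho D$ once $m$ is large. This proves validity.

For the cap, consider a blind channel and put $t^*=\lceil m\sqrt{\log m}\rceil$. By the tail bound, some main run exceeds $t^*$ with probability $O(N/t^*)=o(1)$. The sum of the lengths truncated at $t^*$ has variance $O(Nt^*)=o(m^2\log^2m)$. Screening uses $o(m\log m)$ calls in expectation. So the stated bound is exceeded with probability $o(1)$, uniformly over blind channels. Stopping at the cap without a certificate preserves validity. ∎

**Corollary 4.4 (Exact cost).** For $\gamma=0$,

$$\mathrm{Cost}_m\sim\frac{\kappa_C\log(1/\delta)}{z_\rho^2}\;m\log m.$$

*Proof.* Use $d(0,\delta)=\log(1/\delta)$ in Theorem 3.1, and let $s\uparrow z_\rho$ in Theorem 4.3. ∎

**Remark 4.5 (Testing form).** Change the definition of validity so that it applies to all channels with $\Lambda_2\ge1/m$. The optimal cost at $\gamma=0$ is then $(1+o(1))\kappa_C\log(1/\delta)\,m\log m$. For the upper bound, use the main runs with any $s<1$. For the lower bound, Appendix A.1 applies with any $s>1$, because the conclusion $m\Lambda_2=s^2+o(1)$ of Lemma 3.2 holds for every $s>0$.

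## 5 Access Modes and Restricted Designs

An audit has *exposed probabilities* if a call returns the whole vector $Q_j(\cdot\mid x)$. It is *prespecified* if all calls are chosen, possibly at random, before any label is seen. It has *fixed depth* if, for deterministic $N$ and $r$, it draws $N$ inputs and calls each $r$ times under each reading.

**Theorem 5.1 (Cost by design).** Let $\gamma>0$. The least cost of a valid, complete audit is as follows.

| Design | Cost |
|---|---|
| Exposed probabilities | $\Theta(m)$ |
| Sampled, adaptive | $\Theta(m\log m)$ |
| Sampled, prespecified | $\Theta(m\log^2m)$ |
| Sampled, fixed depth | $\Theta(m^{7/4})$ |

*Proof sketch; full proof in Appendix A.3.* Every audit must examine $\Omega(m)$ inputs, because a revealing set of mass $O(1/m)$ can break the floor. A prespecified audit cannot follow up a suspicious input, so each scale needs an extra factor $\log m$ in depth. At fixed depth, blind inputs with a label of probability about $1/r$ mask leaking labels of probability about $1/m$, unless $N(r/m)^4=\Omega(1)$. ∎

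## 6 Discussion and Limitations

**Summary.** The NL-PAC pairwise floor can be certified without assuming blindness, but only up to a finite learner sample size. With $n$ sampled calls, that size has order $n/\log n$ for the best adaptive audit and $n^{4/7}$ at fixed depth. No complete audit of finite cost is valid at all sample sizes.

**Scope of the guarantees.** As in NL-PAC, the minimax risk ranges over all learners, including those tailored to the channel. Calls are conditionally independent, and no relation is assumed between the channel's behavior at different inputs. The proof of Theorem 3.1 needs only cells of mass at most $1/m$, so it also covers a uniform population of $m$ inputs. The leading constant is asymptotic. It is exact at $\gamma=0$ and in the limit $\gamma\downarrow0$; for fixed $\gamma>0$ our two constants differ.

**Future work.** Two questions remain open here: the cost for a growing pool of readings, and the cost when the label space grows with $m$, as it does if the learner sees whole justifications.

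## Appendix A Deferred Proofs

### A.1 Proof of Theorem 3.1

Fix $s>z_\rho$, $\beta\in(0,1)$ and a large $K$. Put $b:=\ell^2$ and $a:=\ell^6$. Take a valid, complete audit, and let $q$ be its expected number of calls on the null channel. We may assume $q\le m\ell^2$, since otherwise the bound already holds.

Stop the audit without a certificate if it attempts more than $m^2$ calls. By Markov's inequality, it still certifies the null channel with probability at least $1-\gamma-o(1)$. By Lemma 3.2, it certifies with probability at most $\delta+o(1)$ under $\Pi_\theta$. All error terms in this proof are uniform in $\theta\in[\theta_0,\theta_1]$.

*Step 1 (Gaussian simulation).* Attach to each cell an independent Brownian motion in $\mathbb R^k$ with that cell's drift. Give each coordinate its own time pointer, initially zero. To toss coin $j$, advance pointer $j$ until coordinate $j$ has moved by $\pm c_j$. An upward exit has probability $(1+\tanh(c_j\vartheta_j))/2$. Count it as heads under reading 1 and as tails under reading 2. By the strong Markov property, this simulates the calls exactly.

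Let $\xi_j$ be the advance of pointer $j$ during one call. At zero drift it has mean $2^{-(j-1)}c_j^2=1$ and a finite exponential moment. So some $\lambda>0$ satisfies $\mathbb Ee^{\lambda(\xi_j-1-\beta)}<1$ for all $j$ and both readings.

At drift $\vartheta$, the path segments used in one call have density at most $\exp(\sum_jc_j|\vartheta_j|)=1+o(1)$ relative to zero drift. The same expectation is therefore at most 1 for large $m$. By the maximal inequality for nonnegative supermartingales, the probability that a given pointer ever exceeds $b+(1+\beta)n$, where $n$ counts the calls to its cell so far, is at most $e^{-\lambda b}$. At most $m^2$ cells are called, so some pointer overruns with probability at most $km^2e^{-\lambda b}=o(1)$.

We may thus run the audit in a Gaussian experiment: after $n\ge1$ calls to a cell, its whole path is revealed up to time $b+(1+\beta)n$. On an overrun, the audit stops without a certificate. This changes the certification probabilities by $o(1)$ and does not increase $q$. Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the Gaussian transcript under the null channel and under $\Pi_\theta$. Data processing gives

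$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\ge d(\gamma,\delta)-o(1).\tag{2}$$

*Step 2 (Decomposition over cells).* Let $(w_i,t_i)$ be the final revealed position and time in cell $i$, equal to $(0,0)$ if the cell is never called. Put $L_i:=L_\theta(w_i,t_i)$ and $y_i:=\alpha_\theta(L_i-1)$. The drifts are independent and the audit's decision probabilities cancel from the likelihood ratio, so

$$d\mathbb P_\theta/d\mathbb P_0=\prod_i(1+y_i).$$

Under $\mathbb P_0$, the running value of $\sum_iy_i$ is a martingale started at zero, with at most $m^2$ steps. Hence

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)=\mathbb E_0\sum_i\bigl(y_i-\log(1+y_i)\bigr).$$

If $L_i>K$, the summand is at most $\alpha_\theta L_i$. If $L_i\le K$, it is at most $y_i^2\le\alpha_\theta^2K^2|\log L_i|$. Here we used $y_i\ge-\frac12$ and $|L_i-1|\le K\min\{1,|\log L_i|\}$. Therefore

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\le\alpha_\theta\,\mathbb E_0\sum_iL_i\mathbf 1\{L_i>K\}+\alpha_\theta^2K^2\,\mathbb E_0\sum_i|\log L_i|.\tag{3}$$

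*Step 3 (The second term).* By symmetry of the sphere, $1\le\mathbb Ee^{\langle\vartheta,w\rangle}\le e^{\theta^2|w|^2/2}$. So $|\log L_i|\le\theta^2(|w_i|^2+t_i)/2$. Optional stopping gives

$$\mathbb E_0\sum_i|w_i|^2=k\,\mathbb E_0\sum_it_i\le k(b+2)q.$$

The integral of the second term of (3) against $d\theta/\theta$ over $[\theta_0,\theta_1]$ is thus $O\bigl(bq/(m^2\theta_0^2)\bigr)=o(q/m)$.

*Step 4 (The first term).* We have $L_\theta(w,t)=e^{\theta^2a/2}L_\theta(w,t+a)$ and $\theta_1^2a\to0$. Apply Lemma 3.3(b) with threshold $K/2$ at $(w_i,t_i+a)$. The integral of the first term of (3) is at most

$$\frac{s^2}m\cdot\frac{1+\epsilon_{K/2}+o(1)}{2\kappa_C}\;\mathbb E_0\sum_iG(w_i,t_i+a).$$

The sum of potentials starts at zero. By Lemma 3.3(a) and Markov's inequality, revealing the initial segment of a cell adds at most $\int_0^b\mathbb P(|W_u|^2>ka)\,du\le b^2/a=o(1)$ in conditional expectation. Each segment of length $1+\beta$ adds at most $1+\beta$. Hence

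$$\mathbb E_0\sum_iG(w_i,t_i+a)\le(1+\beta+o(1))\,q.$$

*Step 5 (Conclusion).* Integrate (2) against $d\theta/\theta$ and use $\log(\theta_1/\theta_0)\sim\frac12\log m$. This gives

$$\bigl(d(\gamma,\delta)-o(1)\bigr)\frac{\log m}2\le\frac{s^2q}m\left(\frac{(1+\epsilon_{K/2})(1+\beta)}{2\kappa_C}+o(1)\right).$$

Let $m\to\infty$, and then $K\to\infty$, $\beta\downarrow0$ and $s\downarrow z_\rho$. ∎

### A.2 Proof of Proposition 4.2

*Main run: definition and survival.* Let $i^*:=\min\{i\ge2:Y_i=Y_1\}$, which is finite almost surely. For $t\ge2$ put

$$V_t:=\mathbf 1\{i^*>t\}+\mathbf 1\{i^*\le t\}\,J_1J_{i^*}-J_1J_2.$$

This variable depends on the first $t$ calls, lies in $[-2,2]$, and is nonincreasing in $t$.

Given $\mathcal H_t$, the calls are in uniformly random order. So $Y_1=y$ with probability $n_y/t$. In that case, if $n_y\ge2$, the product $J_1J_{i^*}$ has mean $(S_y^2-n_y)/(n_y(n_y-1))$. Treating $J_1J_2$ in the same way, we obtain $\mathbb E[V_t\mid\mathcal H_t]=Z_t/t$. In particular $\sigma_t\le1$. For $t\ge3$,

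$$\mathbb E\Bigl[\frac{Z_{t-1}}{t-1}\Bigm|\mathcal H_t\Bigr]=\mathbb E[V_{t-1}\mid\mathcal H_t]\ge\frac{Z_t}t.$$

The map $u\mapsto(u-\eta)_+$ is convex and increasing, so Jensen's inequality verifies the hypothesis of Lemma 4.1. Moreover $\mathbb EV_t\ge\mathbb EJ_1J_{i^*}=\Lambda_2(x)$. Hence $\mathbb P(T>t)\ge(\Lambda_2(x)-\eta)/2$ for all $t$.

*Main run: cost.* At a blind input the signs are fair and independent of the labels. Given the labels, each term $\psi(n,\cdot)$ with $n\ge2$ has mean zero and variance $2n/(n-1)\le4$. So $Z_t$ has conditional $L^2$ norm at most $2(C+1)$, which gives the tail bound. By Lemma 4.1,

$$\mathbb ET=2+\sum_{t\ge2}\frac{\mathbb E(Z_t-\eta t)_+}{2t}.$$

The terms with $t>1/\eta$ sum to $O(1)$, because $\mathbb E(Z_t-\eta t)_+\le\mathbb EZ_t^2/(\eta t)$.

Fix a large $B$. Call $t$ *regular* if every label is either *frequent*, meaning $t\nu_y\ge B$, or *rare*, meaning $t\nu_y\le1/B$. The sum of $1/t$ over irregular $t$ is at most $C(1+2\log B)$.

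For regular $t$, with probability at least $1-4C/B$, no rare label occurs and each frequent label occurs at least $B/2$ times. Condition on such counts, and let $c\ge1$ be the number of frequent labels. With $g_y:=S_y/\sqrt{n_y}$ and sums taken over frequent labels,

$$Z_t=\sum_y\frac{n_y}{n_y-1}(g_y^2-1)-\frac t{t-1}\Bigl[\Bigl(\sum_y\sqrt{n_y/t}\;g_y\Bigr)^2-1\Bigr].$$

Take any sequence of such counts with $B\to\infty$. Along a subsequence, the set of frequent labels is constant and the unit vector $(\sqrt{n_y/t})_y$ converges. The $g_y$ converge to independent standard normals, so $Z_t$ converges in law to $\chi^2_{c-1}-(c-1)$. The second moments are bounded, so the means of the positive parts converge too. Their limit is at most $\kappa_C$, because adding an independent centered variable cannot decrease the mean of a convex function.

It follows that $\mathbb E(Z_t)_+\le\kappa_C+\epsilon'_B$ for all regular $t$ and all label laws, where $\epsilon'_B\to0$. Therefore

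$$\mathbb ET\le\tfrac12(\kappa_C+\epsilon'_B)\log(1/\eta)+O(\log B).$$

Let $\eta\to0$ and then $B\to\infty$.

*Screening run.* Given that the first label is $y$, the retained signs are i.i.d. with mean $\mu_y$. The variables $U_t:=\mathbb E[J'_1J'_2J'_3J'_4\mid\mathcal H_t]$ form a reverse martingale with mean $\mu_y^4$. So Lemma 4.1 applies, and the run never ends with probability at least $\sum_y\nu_y\mu_y^4=\Lambda_4(x)$.

At a blind input, $U_t$ is the average of $\binom t4$ orthonormal products. Hence $\mathbb E|U_t|\le\binom t4^{-1/2}$, which is summable. Each retained sign costs $1/\nu_y$ calls on average, and $\mathbb E[1/\nu_Y]\le C$. Wald's identity bounds the expected number of calls by $O(1)$. ∎

### A.3 Proof of Theorem 5.1

The adaptive row follows from Theorems 3.1 and 4.3. Put $\varepsilon:=(1-2\rho)^2/(2m)$. By Lemma 2.3(a), $R_m<\rho D$ implies $\Lambda_2>\varepsilon$. Fix $A_0$ with $e^{-A_0/4}<\rho$. The lower bounds below use only labels 1 and 2.

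**Exposed probabilities: upper bound.** If $R_m<\rho D$, then by (1) the kernels differ on mass greater than $(1-2\rho)/m$. Compare them on $\lceil m\log(1/\delta)/(1-2\rho)\rceil$ inputs, and certify if they always agree.

**Exposed probabilities: lower bound.** Let the blind channel always return label 1. Take cells of mass at most $m^{-2}$. In the alternative, each cell independently, with probability $A_0/m$, returns the index of the operative reading. With probability $1-o(1)$ these cells have mass at least $A_0/(2m)$, and then $R_m\le De^{-A_0/2}<\rho D$.

A blind transcript that touches $n$ cells has likelihood ratio at least $(1-A_0/m)^n$. Data processing gives $d(\gamma,\delta)-o(1)\le2A_0\,\mathbb En/m$. Thus, in either access mode,

$$\mathbb En=\Omega(m).\tag{4}$$

**Prespecified audits: upper bound.** For $0\le j\le\lceil\log_2(2/\varepsilon)\rceil$, draw $N_j=\lceil8\log(1/\delta)2^{-j}/\varepsilon\rceil$ inputs and make $t_j=\lceil65C2^j\log m\rceil$ signed calls at each. This uses $O(m)$ inputs and $O(m\log^2m)$ calls. Flag an input if $S_y^2>4n_y\log m$ for some $y$, and certify if none is flagged. By Hoeffding's inequality a blind input is flagged with probability at most $2C/m^2$, which gives completeness for large $m$.

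Suppose $\Lambda_2(x)\ge2^{-j}$. Then some $y$ has $t_j\nu_y\mu_y^2\ge65\log m$. By Chebyshev's inequality, $|S_y|\ge t_j\nu_y|\mu_y|/2$ with probability at least $3/4$. By Markov's inequality, $n_y\le4t_j\nu_y$ with probability at least $3/4$. When both hold, the input is flagged.

Summing over the range of $j$ above,

$$\sum_j2^{-j}\,\mathbf 1\{\Lambda_2(x)\ge2^{-j}\}\ge\tfrac12\bigl(\Lambda_2(x)-\varepsilon/2\bigr).$$

So if $\Lambda_2>\varepsilon$, the probability of no flag is at most $\exp\bigl(-\frac12\sum_jN_j\,P(\Lambda_2(X)\ge2^{-j})\bigr)\le\delta$.

**Prespecified audits: lower bound.** Use $\Pi_\theta$ with two labels and $\theta\in[m^{-1/4},m^{-1/8}]$. Condition on the schedule, whose law does not depend on the channel. The cells are then independent.

For a cell called $t$ times, the likelihood ratio $L$ of a nonzero drift satisfies

$$\mathbb E_0L^2=\tfrac12\bigl[(1+\tanh^2\theta)^t+(1-\tanh^2\theta)^t\bigr]\le e^{t\theta^2}.$$

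The cell's contribution to the divergence is therefore

$$-\mathbb E_0\log\bigl(1+\alpha_\theta(L-1)\bigr)\le\min\bigl\{2\alpha_\theta,\ \alpha_\theta^2\,t\theta^2e^{t\theta^2}\bigr\}.$$

Where $t\theta^2\le\frac14\log m$, the second bound is at most $s^4tm^{-5/4}$. On the remaining range, the first bound integrates against $d\theta/\theta$ to at most $4s^2t/(m\log m)$. Sum over cells and average over schedules. With $q$ the expected number of calls, Lemma 3.2 and data processing give

$$\bigl(d(\gamma,\delta)-o(1)\bigr)\frac{\log m}8\le\frac{(4s^2+o(1))\,q}{m\log m}.$$

Hence $q=\Omega(m\log^2m)$.

**Fixed depth: upper bound.** We use the following theorem of Daskalakis, Kamath and Wright (2018). For two unknown laws on $n$ points, $O(n^{3/4}/u)$ samples from each suffice to distinguish equality from $H^2\ge u$, with any fixed error probability.

Draw $N=\lceil8\log(2/\delta)/\varepsilon\rceil$ inputs. If $\Lambda_2>\varepsilon$, Chernoff's bound shows that the average of $\Lambda_2(X_i)$ is at least $\varepsilon/2$ with probability at least $1-\delta/2$. The two laws $(i,y)\mapsto Q_j(y\mid X_i)/N$ then have $H^2\ge\varepsilon/4$. On a blind channel they are equal.

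Run the cited test with error $\min\{\gamma,\delta\}/2$, using $n'=\Theta(m^{7/4})$ samples from each law. Depth $r=\lceil2n'/N\rceil$ supplies these samples except with probability $o(1)$, again by Chernoff's bound. On that exceptional event, do not certify. The cost is $2Nr=O(m^{7/4})$.

**Fixed depth: lower bound.** By (4), $N=\Omega(m)$. Put $p:=A_0/m$. If $rp>1/8$, then $Nr=\Omega(m^2)$ and we are done. So assume $rp\le1/8$.

Describe a cell by the pair of probabilities of label 2 under the two readings. We use two priors, each independent across cells. Under both, a cell is a decoy $(\frac1{4r},\frac1{4r})$ with probability $\frac12$. Otherwise it is $(p,p)$ under the first prior, and equally likely $(2p,0)$ or $(0,2p)$ under the second.

Take the cells so small that two events hold with probability $1-o(1)$: the audit's inputs fall in distinct cells, and under the second prior each leaking type has mass at least $1/8$. The first prior yields blind channels. Under the second, label 2 on a leaking cell identifies the reading, so $R_m\le De^{-A_0/4}<\rho D$ with probability $1-o(1)$.

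Fix a string of $2r$ answers at one input, in which label 2 occurs $j$ times. Its probability under the first prior is at least $\frac14(4r)^{-j}$, from the decoys alone. Its probability on a general cell is a polynomial in the cell's two parameters. The coefficients of degree $i$ have absolute values summing to at most $(2r)^{i-j}$. Terms of degree at most one have the same mean under both priors. The two probabilities therefore differ by at most

$$\sum_{i\ge2}(2r)^{i-j}(2p)^i\le32\,(2r)^{-j}(rp)^2.$$

There are at most $(2r)^j/j!$ such strings. The chi-square divergence for one input is thus $O((rp)^4)\sum_j2^j/j!=O((rp)^4)$.

The audit separates the two $N$-fold product laws by at least $1-\gamma-\delta-o(1)$ in total variation. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give $N(rp)^4=\Omega(1)$. Consequently $(Nr)^4=\Omega(N^3m^4)=\Omega(m^7)$. ∎

## References

- T. Adar, E. Fischer and A. Levi (2024). Improved bounds for high-dimensional equivalence and product testing using subcube queries. *RANDOM*.
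- B. Anahtarci (2026). NL-PAC: Specification ambiguity and certified minimax risk floors in LLM-mediated supervision. arXiv:2607.08961.
- P. Berman, S. Raskhodnikova and G. Yaroslavtsev (2014). $L_p$-testing. *STOC*.
- A. Blanca, Z. Chen, D. Štefankovič and E. Vigoda (2023). Complexity of high-dimensional identity testing with coordinate conditional sampling. *COLT*.
- L. Breiman (1967). First exit times from a square root boundary. *Fifth Berkeley Symposium*.
- S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- C. Daskalakis, G. Kamath and J. Wright (2018). Which distribution distances are sublinearly testable? *SODA*.
- B. Davis (1976). On the $L^p$ norms of stochastic integrals and other martingales. *Duke Mathematical Journal* 43.
- I. Diakonikolas and D. Kane (2016). A new approach for testing properties of discrete distributions. *FOCS*.
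- O. Goldreich (2014). On multiple input problems in property testing. *RANDOM*.
- K. Jamieson, D. Haas and B. Recht (2016). The power of adaptivity in identifying statistical alternatives. *NeurIPS*.
- K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos and G. Roberts (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms* 38.
- J. Lee and P. Valiant (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.
- R. Levi, D. Ron and R. Rubinfeld (2013). Testing properties of collections of distributions. *Theory of Computing* 9.
- Ş. Nacu and Y. Peres (2005). Fast simulation of new coins from old. *Annals of Applied Probability* 15.
- H. Robbins (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41.
- L. Shepp (1967). A first passage problem for the Wiener process. *Annals of Mathematical Statistics* 38.
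- *Adaptive sampling and minimax inference for quantum link fidelity across sessions.* arXiv:2612.41514.
- *Where curvature matters in adaptive estimation of nested expectations.* arXiv:2612.50848.
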